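# A Short Proof of the Regret Bound for Reinforcement Learning via Surprise Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

General value function approximation makes reinforcement learning (RL) possible in large state spaces, but its regret analyses tend to be long. Zhu, Wang and Lee (2023) proved that an optimistic least-squares value iteration algorithm has regret $O(\iota H^{3/2}\sqrt T)$ under Bellman completeness. Here $H$ is the horizon, $T$ is the number of steps, and $\iota$ is the surprise bound times logarithmic and log-covering factors. We give a short, self-contained proof of this theorem for the same algorithm and parameters. The proof does not use optimism. A one-sided comparison of norms shows that both the regression error and the bonus are uniformly small, so the greedy policy is nearly optimal from every state. The only probabilistic tools are Chernoff bounds and Hoeffding's lemma. The resulting bound is smaller than the original by a factor $\sqrt{H\ln(T/\delta)}$, where $\delta$ is the failure probability.

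## 1 Introduction

Regret bounds for RL with function approximation usually rest on optimism. One builds a confidence region, shows that its width is a large enough bonus to make the estimated values optimistic, and bounds the regret by the bonuses collected along the trajectories. For a general function class the bonus must also have low complexity, which Wang, Salakhutdinov and Yang (2020) achieve by subsampling the data.

Zhu, Wang and Lee (2023), henceforth ZWL, showed that uniform subsampling suffices when the class has a finite *surprise bound*. To our knowledge, theirs is the only previous proof of this theorem. It takes eight lemmas and two propositions, and much of its length has two causes. First, optimism requires a lower bound on the bonus as well as an upper bound. The subsample must therefore preserve norms in both directions, and the subsampled confidence region must be placed between two others. Second, the regret is tracked along the realized trajectories, which takes a further martingale argument.

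In this paper we show that neither part is needed. The surprise bound holds for every policy, so whichever policies collected the data, a difference of two functions in the class that is small on the data is small everywhere. ZWL use an estimate of this kind at the end of their proof to bound the bonus. We apply it directly to the subsample, and we also apply it to the regression error. This has three benefits.

- **Fewer steps.** There is no two-sided norm preservation, no nesting or validity of confidence regions, no optimism lemma, and no martingale decomposition of the regret.
- **Lighter tools.** We use neither Bernstein's inequality nor the martingale inequality that ZWL import from Kirschner and Krause (2018). No lemma of ZWL is assumed.
- **A stronger statement.** The bound improves by a factor $\sqrt{H\ln(T/\delta)}$, the analysis covers every confidence radius $\beta\ge0$, and the requirement that $T$ be large becomes $T\ge9216$.

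### 1.1 Related work

**Bandits.** The surprise bound is due to Foster et al. (2018), who use it to pass from mean-square error to pointwise error in contextual bandits. Bastani, Bayati and Khosravi (2021) show that diverse contexts can make deliberate exploration unnecessary.

**Reinforcement learning with function approximation.** Apart from ZWL, the closest work is that of Civitavecchia and Papini (2025). They bound the expected regret of greedy least-squares value iteration (LSVI) with linear features under a diversity condition. Our proof rests on the same phenomenon, but must handle a general class and a randomized bonus that enters the regression labels. Passing from regression error to policy loss is classical in fitted value iteration (Munos and Szepesvári, 2008). Haußmann, Çelikok and Kandemir (2026) do so for adaptively collected fresh batches. Our Lemma 4 is a finite-horizon form of the standard loss bound for greedy policies (Singh and Yee, 1994). The count of possible bonuses in Lemma 1, and the union bound over them, come from Wang et al. (2020) and ZWL.

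**Least squares.** That least squares needs only a lower bound on empirical norms is the theme of Mendelson (2015). Lemma 3 uses the offset form of the basic inequality (Liang, Rakhlin and Sridharan, 2015), with an exponential moment argument as in Russo and Van Roy (2013).

## 2 Preliminaries

Consider an episodic Markov decision process with states $\mathcal S$, a finite action set $\mathcal A$, horizon $H$, transition kernel $P$, reward $r:\mathcal S\times\mathcal A\to[0,1]$ and initial distribution $\mu$. Under a policy $\pi=(\pi_h)_{h\le H}$, an episode starts at $s_1\sim\mu$. At each step $h\le H$ the agent plays $a_h\sim\pi_h(s_h)$ and observes $r(s_h,a_h)$ and $s_{h+1}\sim P(\cdot\mid s_h,a_h)$.

For a state-action pair $z$, write
$$\mathcal TV(z)=r(z)+\mathbb E_{s'\sim P(\cdot\mid z)}V(s').$$
The value functions of $\pi$ and the optimal value functions vanish at step $H+1$ and satisfy
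$$Q_h^\pi=\mathcal TV_{h+1}^\pi,\quad V_h^\pi(s)=\mathbb E_{a\sim\pi_h(s)}Q_h^\pi(s,a),\quad Q_h^*=\mathcal TV_{h+1}^*,\quad V_h^*(s)=\max_aQ_h^*(s,a).$$
If the agent uses $\pi^k$ in episode $k$, its regret over $K$ episodes, or $T=KH$ steps, is
$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big).$$

**Norms and notation.** For a multiset $\mathcal Z$ of state-action pairs, $\|g\|_{\mathcal Z}^2=\sum_{z\in\mathcal Z}g(z)^2$. Both this sum and $|\mathcal Z|$ count multiplicities. The supremum norm is $\|\cdot\|_\infty$. We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$.

## 3 Algorithm

This section recalls the assumptions and the algorithm of ZWL.

### 3.1 Assumptions

The algorithm is given a class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[0,H+1]$. Let $\mathcal F-\mathcal F$ be the set of differences of its members.

**Assumption 1 (Bellman completeness).** $\mathcal TV\in\mathcal F$ for every $V:\mathcal S\to[0,H]$.

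**Assumption 2 (Bounded covering number).** For each $\varepsilon>0$, the class $\mathcal F$ has a finite $\varepsilon$-net $\mathcal C(\mathcal F,\varepsilon)\subseteq\mathcal F$ in $\|\cdot\|_\infty$. Likewise, $\mathcal S\times\mathcal A$ has a finite $\varepsilon$-net $\mathcal C(\mathcal S\times\mathcal A,\varepsilon)$ in the pseudometric $\sup_{f\in\mathcal F}|f(z)-f(z')|$.

The sizes of these nets are the covering numbers $\mathcal N(\cdot,\varepsilon)$. As usual, they are taken to be nonincreasing in $\varepsilon$.

**Definition 1 (Surprise bound).** $L_1$ is the least positive constant such that, for all $g\in\mathcal F-\mathcal F$, all policies $\pi$ and all $h\le H$,
$$\|g\|_\infty^2\le L_1\,\mathbb E_\pi\big[g(s_h,a_h)^2\big].$$

Taking any nonzero $g$ shows that $L_1\ge1$.

### 3.2 Algorithm

Fix $\delta\in(0,1)$ and $K=2^M-1$. Epoch $m\le M$ consists of episodes $2^{m-1},\dots,2^m-1$.

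> **Algorithm 1 (LSVI with doubling epochs).** In epochs $m<M_0$, choose actions uniformly at random. At the start of each epoch $m\ge M_0$, there are $t=2^{m-1}-1$ completed episodes. List their $n=Ht$ transitions in time order as $(z_i,s_i')$, where $s_i'$ is the state that followed the pair $z_i$. Let $\mathcal Z=\{z_1,\dots,z_n\}$ and $V_{H+1}=0$. For $h=H,\dots,1$, set:
>
> 1. $f_h\in\arg\min_{f\in\mathcal F}\sum_{i=1}^n\big(f(z_i)-r(z_i)-V_{h+1}(s_i')\big)^2$.
> 2. $b_h=\mathtt{Bonus}(f_h,\mathcal Z)$.
> 3. $Q_h=\min\{f_h+b_h,H\}$, $\ V_h(s)=\max_aQ_h(s,a)$, $\ \pi_h(s)\in\arg\max_aQ_h(s,a)$.
>
> Play $\pi$ throughout the epoch.

The next routine merges Algorithms 2 and 3 of ZWL. Substituting their parameter values gives
$$\varepsilon_0=\frac{\delta}{9216\,T^{3/2}\sqrt n},\qquad \kappa=1536L_1\ln\frac{64T\,\mathcal N(\mathcal F,\varepsilon_0)}{\delta},\qquad \frac1p=\max\Big\{1,\Big\lfloor\frac n\kappa\Big\rfloor\Big\},\qquad\rho=\frac{\sqrt\delta}{64T}.$$

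> **Algorithm 2 ($\mathtt{Bonus}(\bar f,\mathcal Z)$).**
>
> 1. *Sample.* Retain each $z_i$ independently with probability $p$. Let $\mathcal Z'$ contain $1/p$ copies of each retained point.
> 2. *Reset.* Empty $\mathcal Z'$ if $|\mathcal Z'|>64T^2/\delta$, or if it has at least $9216L_1\ln\big(64T\mathcal N(\mathcal F,\delta/(9216T^2))/\delta\big)$ distinct points.
> 3. *Round.* By fixed rules, round $\bar f$ to $\hat f\in\mathcal C(\mathcal F,\rho)$ and each point of $\mathcal Z'$ to $\mathcal C(\mathcal S\times\mathcal A,\rho)$, moving each by at most $\rho$. Call the rounded multiset $\widehat{\mathcal Z}$.
> 4. *Output.* With $\widehat{\mathcal F}=\{f\in\mathcal F:\|f-\hat f\|_{\widehat{\mathcal Z}}^2\le3\beta+2\}$, return $b(z)=\sup_{f,f'\in\widehat{\mathcal F}}\,(f(z)-f'(z))$.

The warm-up length and the radius chosen by ZWL are
$$M_0=\Big\lceil\ln\Big(16L_1^2\ln\frac{128T\,\mathcal N(\mathcal F,\delta/(9216T^2))^2}{\delta}\Big)\Big\rceil,\tag{1}$$
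$$\beta=c'L_1H^2\ln^3(T/\delta)\,\ln\mathcal N(\mathcal F,\delta/T^3)\,\ln\mathcal N(\mathcal S\times\mathcal A,\delta/T^2),\tag{2}$$
where $c'>0$ is a constant. Their pseudocode lets the regression index run to the episode not yet played. We use the completed episodes, as their proofs do. All minimizers are assumed to exist and to be chosen measurably.

## 4 Theoretical results

We state the theorem here and prove it in Appendices A and B. Put
$$\Lambda=\max\big\{\ln\mathcal N(\mathcal F,\delta/T^3),\ \ln\mathcal N(\mathcal S\times\mathcal A,\delta/T^2)\big\},\qquad\iota=L_1\Lambda\ln^2(T/\delta).$$

**Theorem 1 (Main theorem).** *Suppose Assumptions 1 and 2 hold, $T=H(2^M-1)\ge9216$, and $M_0$ is given by (1). For any fixed $\beta\ge0$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}(K)\lesssim\sqrt{L_1T\,(\beta+L_1H^2\Lambda^2)}.$$
*In particular, for $\beta$ as in (2),*
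$$\mathrm{Reg}(K)=O\big(L_1\Lambda\ln^{3/2}(T/\delta)\,H\sqrt T\big)=O\bigg(\frac{\iota H^{3/2}\sqrt T}{\sqrt{H\ln(T/\delta)}}\bigg).$$

This contains Theorem 1 of ZWL, which asserts the bound $O(\iota H^{3/2}\sqrt T)$ for sufficiently large $T$.

*Proof sketch.* Fix an epoch that starts with sufficiently many transitions.

- **Step 1: The data control the supremum norm.** Two Chernoff bounds give $\|g\|_\infty\lesssim\sqrt{L_1/n}\,(\|g\|_{\mathcal Y}+1)$ for $g\in\mathcal F-\mathcal F$, where $\mathcal Y$ is either $\mathcal Z$ or $\mathcal Z'$ (Lemma 2).
- **Step 2: Both errors are small on the data.** The differences that define the bonus are small on $\mathcal Z'$ by construction. The regression error is small on $\mathcal Z$, by a union bound over the possible bonuses (Lemmas 1 and 3).
- **Step 3: Greedy play is nearly optimal.** By Steps 1 and 2, each Bellman backup has uniform error of order $n^{-1/2}$. The loss per episode is at most $2H$ times this error (Lemma 4), and the sum over epochs is geometric. ∎

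**Remark 1.** The factor $\sqrt H$ is gained because Step 1 uses all $H$ steps of each episode, as the regression does. The factor $\sqrt{\ln(T/\delta)}$ is gained by summing a geometric series where ZWL apply Cauchy–Schwarz.

**Linear and sparse linear settings.** In the $d$-dimensional linear regime considered by ZWL, $L_1=O(d)$ and $\Lambda=\widetilde O(d)$, so the regret is $\widetilde O(d^2H\sqrt T)$. In their $s$-sparse regime with sparse features, $L_1=O(s)$ and $\Lambda=\widetilde O(s)$, so it is $\widetilde O(s^2H\sqrt T)$. Here $\widetilde O$ hides logarithmic factors.

## 5 Model Misspecification

The same proof applies when Bellman completeness holds only approximately.

**Assumption 3 (Model misspecification).** For every $V:\mathcal S\to[0,H]$, some $f_V\in\mathcal F$ satisfies $\|f_V-\mathcal TV\|_\infty\le\zeta$.

**Theorem 2.** *In Theorem 1, replace Assumption 1 by Assumption 3, and let $\bar\Lambda=\max\{\Lambda,\ln(128T/\delta)\}$. Then, with probability at least $1-\delta$,*
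$$\mathrm{Reg}(K)\lesssim\sqrt{L_1T\,(\beta+L_1H^2\bar\Lambda^2+HT\zeta)}.$$

In this setting ZWL add $c'HT\zeta$ to (2). Misspecification then costs $O(\sqrt{L_1H\zeta}\,T)$, compared with $O(\sqrt{L_1H^2\zeta\log T}\,T)$ in their Theorem 2. Appendix C gives the proof.

## 6 Conclusion

The regret bound of ZWL follows from a lower bound on empirical norms, a least-squares estimate and the stability of greedy policies. The bonus enters only as an error term, and deleting it improves the bound (Remark 2). This depends on Definition 1 holding for all policies. It would be interesting to know whether an equally short analysis exists when the condition holds for only some policies.

## References

- H. Bastani, M. Bayati and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.
- L. Civitavecchia and M. Papini. Exploration-free reinforcement learning with linear function approximation. *Reinforcement Learning Journal*, 6:1856–1879, 2025.
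- D. J. Foster, A. Agarwal, M. Dudík, H. Luo and R. E. Schapire. Practical contextual bandits with regression oracles. *ICML*, 2018.
- M. Haußmann, M. M. Çelikok and M. Kandemir. Fitted Q-iteration with continuous actions and adaptive data: smoothed coverage and minimax rates. arXiv:2605.05791, 2026.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
- J. Kirschner and A. Krause. Information directed sampling and bandits with heteroscedastic noise. *COLT*, 2018.
- T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
- S. Mendelson. Learning without concentration. *Journal of the ACM*, 62(3), 2015.
- R. Munos and C. Szepesvári. Finite-time bounds for fitted value iteration. *Journal of Machine Learning Research*, 9:815–857, 2008.
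- D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
- S. P. Singh and R. C. Yee. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16:227–233, 1994.
- R. Wang, R. Salakhutdinov and L. F. Yang. Reinforcement learning with general value function approximation: provably efficient approach via bounded eluder dimension. *NeurIPS*, 2020.
- H. Zhu, R. Wang and J. D. Lee. Provably efficient reinforcement learning via surprise bound. *AISTATS*, PMLR 206:4006–4032, 2023. arXiv:2302.11634.

## Appendix A. Analysis of the bonus function

We first record the sizes of the parameters. Since $T\ge9216$ and $n\le T$,
$$\frac{\delta}{T^3}\le\frac{\delta}{9216T^2}\le\varepsilon_0\le\frac1T,\qquad\frac{\delta}{T^2}\le\rho\le\frac1{2T}.$$
Hence every covering number that occurs is at most $e^\Lambda$. Assumption 1 with constant $V$ puts $r+c$ in $\mathcal F$ for all $c\in[0,1]$, so
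$$e^\Lambda\ge T^3/(2\delta)\ge128T/\delta.\tag{3}$$
Let $\gamma=\delta/(64T)$ and $\mathcal C=\mathcal C(\mathcal F,1/T)$. Then
$$e^{-\Lambda}\le\gamma,\qquad1536L_1\ln(|\mathcal C|/\gamma)\le\kappa\le3072L_1\Lambda,\qquad M_0\le\lceil\ln(48L_1^2\Lambda)\rceil.\tag{4}$$
The definition of $p$ gives
$$pn\le2\kappa,\qquad pn\ge\kappa\ \text{ unless }p=1,\qquad|\mathcal Z|,|\mathcal Z'|\le n/p\le T^2.\tag{5}$$

Call an epoch *late* if $t\ge48L_1^2\Lambda$. By (4), late epochs come after the warm-up. **In Lemmas 1–3, fix a late epoch and a step $h$.** Let $\mathcal Z'$ be the subsample drawn for $b_h$, before the reset test.

**Lemma 1 (Few bonuses).** *There is a nonrandom set $\mathcal W$ of nonnegative functions, depending only on the epoch, with $\ln|\mathcal W|\lesssim L_1\Lambda^2$ and the following property. With probability at least $1-\gamma$, no reset occurs and $b_h\in\mathcal W$.*

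*Proof.* The number $J$ of retained points is binomial, so $\mathbb Ee^J\le e^{(e-1)pn}\le e^{4\kappa}$. By Markov's inequality, $\Pr(J\ge6\kappa)\le e^{-2\kappa}\le\gamma$.

Suppose $J<6\kappa$. No reset occurs, because $|\mathcal Z'|\le T^2$ and the threshold on distinct points is at least $6\kappa$. The bonus is determined by $\hat f$ and the list of $J$ rounded points. It therefore has at most $e^\Lambda(1+e^\Lambda)^{6\kappa}$ possible values, and (4) gives the bound on $\ln|\mathcal W|$. ∎

The next lemma uses Chernoff's bound in the following form. If $X_1,\dots,X_j\in[0,1]$ are adapted and their conditional means $\mu_i$ sum to at least a constant $\nu$, then
$$\Pr\Big(\sum_iX_i\le\nu/2\Big)\le e^{-\nu/8}.\tag{6}$$
Indeed, $e^{-x}\le1-5x/8$ on $[0,1]$. Successive conditioning gives $\mathbb E\exp\big(\sum_i(5\mu_i/8-X_i)\big)\le1$, and Markov's inequality yields (6).

**Lemma 2 (The data control the supremum norm).** *With probability at least $1-2\gamma$, for all $g\in\mathcal F-\mathcal F$ and both $\mathcal Y\in\{\mathcal Z,\mathcal Z'\}$,*
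$$\|g\|_\infty\le2\sqrt{L_1/n}\,\big(\|g\|_{\mathcal Y}+3\big).$$

*Proof.* Fix a nonzero $g_0\in\mathcal C-\mathcal C$ and let $u=g_0/\|g_0\|_\infty$. For each episode $k\le t$, put
$$X_k=\frac1H\sum_{j=1}^Hu(s_j^k,a_j^k)^2\in[0,1].$$
Given everything that precedes episode $k$, its policy is fixed. By Definition 1, $X_k$ has conditional mean at least $1/L_1$. So (6) gives $\|u\|_{\mathcal Z}^2\ge n/(2L_1)$, except with probability $e^{-t/(8L_1)}$.

Condition on data for which this holds. If $p=1$, then $\mathcal Z'=\mathcal Z$. Otherwise $pn\ge\kappa$, and $p\|u\|_{\mathcal Z'}^2$ is a sum of independent $[0,1]$-valued variables with total mean $p\|u\|_{\mathcal Z}^2\ge pn/(2L_1)$, so (6) applies again. In both cases $\|u\|_{\mathcal Z'}^2\ge n/(4L_1)$, except with probability $e^{-\kappa/(16L_1)}$.

By lateness and (4), a union bound over $g_0$ has failure probability at most
$$|\mathcal C|^2\big(e^{-t/(8L_1)}+e^{-\kappa/(16L_1)}\big)\le e^{-4\Lambda}+|\mathcal C|^2(\gamma/|\mathcal C|)^{96}\le2\gamma.$$
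Outside this event, $\|g_0\|_\infty\le2\sqrt{L_1/n}\,\|g_0\|_{\mathcal Y}$ for all $g_0\in\mathcal C-\mathcal C$ and both $\mathcal Y$.

Given $g\in\mathcal F-\mathcal F$, choose $g_0$ with $\|g-g_0\|_\infty\le2/T$. Since $|\mathcal Y|\le T^2$, we have $\|g_0\|_{\mathcal Y}\le\|g\|_{\mathcal Y}+2$. The lemma follows because $2/T\le2\sqrt{L_1/n}$. ∎

On the events of Lemmas 1 and 2, the bonus is uniformly small. To see this, take $f,f'\in\widehat{\mathcal F}$, so that $\|f-f'\|_{\widehat{\mathcal Z}}\le2\sqrt{3\beta+2}$. Rounding a point changes the value of $f-f'$ by at most $2\rho\le1/T$. Hence $\|f-f'\|_{\mathcal Z'}\le2\sqrt{3\beta+2}+1$, and Lemma 2 gives
$$\|b_h\|_\infty\lesssim\sqrt{L_1(\beta+1)/n}.\tag{7}$$

## Appendix B. Analysis of the main algorithm

We use Hoeffding's lemma (Hoeffding, 1963): a mean-zero variable $\eta$ with values in an interval of length $H$ satisfies $\mathbb Ee^{\theta\eta}\le e^{\theta^2H^2/8}$ for all real $\theta$.

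**Lemma 3 (Regression error).** *With probability at least $1-2\gamma$,*
$$\|f_h-\mathcal TV_{h+1}\|_{\mathcal Z}^2\lesssim H^2(\Lambda+\ln|\mathcal W|)\lesssim L_1H^2\Lambda^2.$$

*Proof.* For $f\in\mathcal F$ and $V:\mathcal S\to[0,H]$, define
$$g_i=(f-\mathcal TV)(z_i),\qquad\eta_i=r(z_i)+V(s_i')-\mathcal TV(z_i),\qquad\Phi(f,V)=\sum_{i=1}^n(4g_i\eta_i-g_i^2).$$
The function $f_h$ fits the labels at least as well as $\mathcal TV_{h+1}\in\mathcal F$. For the pair $(f_h,V_{h+1})$ this says $\sum(g_i-\eta_i)^2\le\sum\eta_i^2$, that is, $\sum g_i^2\le2\sum g_i\eta_i$. Therefore
$$\|f_h-\mathcal TV_{h+1}\|_{\mathcal Z}^2\le\Phi(f_h,V_{h+1}).\tag{8}$$

Now fix a nonrandom pair $(f,V)$. Given the history up to $z_i$, the number $g_i$ is known, while $\eta_i$ has mean zero and lies in an interval of length $H$. Hoeffding's lemma with $\theta=2g_i/H^2$ and successive conditioning give
$$\mathbb E\exp\big(\Phi(f,V)/(2H^2)\big)\le1.$$
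Let $\mathcal V$ consist of $0$ and the functions $s\mapsto\max_a\min\{(f+b)(s,a),H\}$ with $f\in\mathcal C$ and $b\in\mathcal W$. By Markov's inequality and a union bound, with probability at least $1-\gamma$,
$$\max_{\mathcal C\times\mathcal V}\Phi\le2H^2\ln(|\mathcal C||\mathcal V|/\gamma)\lesssim H^2(\Lambda+\ln|\mathcal W|).$$

Either $h=H$, or $b_{h+1}\in\mathcal W$ with probability at least $1-\gamma$ by Lemma 1. In both cases $(f_h,V_{h+1})$ is within $1/T$, in each coordinate, of a pair in $\mathcal C\times\mathcal V$. Moving to that pair changes each $g_i$ and $\eta_i$ by at most $2/T$. Since $|g_i|\le2H$ and $|\eta_i|\le H$, it changes $\Phi$ by at most $32Hn/T\le32H$. Now apply (8). ∎

The remaining argument is deterministic.

**Lemma 4 (Loss of the greedy policy).** *If $\|f_h+b_h-\mathcal TV_{h+1}\|_\infty\le\epsilon$ for all $h\le H$, then $V_1^*-V_1^\pi\le2H\epsilon$ at every state.*

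*Proof.* Let $e_h=(H+1-h)\epsilon$. We show by backward induction that
$$V_h^*-e_h\le V_h\le V_h^\pi+e_h.$$
All terms vanish at $h=H+1$. If the claim holds at $h+1$, applying $\mathcal T$ and the hypothesis gives
$$Q_h^*-e_h\le f_h+b_h\le Q_h^\pi+e_h.$$
Since $Q_h^*\le H$, both inequalities remain true with $Q_h$ in the middle. Maximize the left one over actions and evaluate the right one at $\pi_h(s)$. This proves the claim at $h$, and the case $h=1$ gives the lemma. ∎

**Proof of Theorem 1.** There are at most $HM\le T$ pairs of a late epoch and a step. The events of Lemmas 1–3 therefore hold for all of them with probability at least $1-5\gamma T\ge1-\delta$. Assume that they do, and let $B=\beta+L_1H^2\Lambda^2$.

In a late epoch, $f_h-\mathcal TV_{h+1}\in\mathcal F-\mathcal F$ by Assumption 1. Lemmas 2 and 3, together with (7), give
$$\|f_h+b_h-\mathcal TV_{h+1}\|_\infty\le2\sqrt{L_1/n}\,\big(\|f_h-\mathcal TV_{h+1}\|_{\mathcal Z}+3\big)+\|b_h\|_\infty\lesssim\sqrt{L_1B/n}.\tag{9}$$
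The epoch has $t+1\le2t$ episodes. By Lemma 4, its regret is $\lesssim tH\sqrt{L_1B/n}=\sqrt{L_1Bn}$. Since $n\le H2^{m-1}$ in epoch $m$, the late epochs contribute $\lesssim\sqrt{L_1BT}$ in total.

The other epochs contain at most $97L_1^2\Lambda$ episodes, each with regret at most $H$. They contribute at most
$$\min\{T,\,97HL_1^2\Lambda\}\le L_1\sqrt{97H\Lambda T}\lesssim\sqrt{L_1BT}.$$
This proves the first bound. The second follows because (2) gives $\beta\le c'L_1H^2\Lambda^2\ln^3(T/\delta)$. ∎

**Remark 2.** Suppose the algorithm sets $b_h=0$ and plays greedily from the second epoch on. Run the proof with $\Lambda=\ln\mathcal N(\mathcal F,\delta/T^3)$ and $\mathcal W=\{0\}$. Call an epoch late when $t\ge48L_1\Lambda$, which is all that Lemma 2 needs for $\mathcal Y=\mathcal Z$. Then (9) holds with $B=H^2\Lambda$, and the regret is $\lesssim H\sqrt{L_1\Lambda T}$ with probability at least $1-\delta$. This variant needs neither the value of $L_1$ nor a net of $\mathcal S\times\mathcal A$.

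## Appendix C. Proof of Theorem 2

We may assume $\zeta\le1$, since the regret never exceeds $T$. Assumption 1 was used only in (3), (8) and (9). Write $V=V_{h+1}$.

Replacing $\Lambda$ by $\bar\Lambda$ throughout supplies the bound $e^{\bar\Lambda}\ge128T/\delta$, which is all that was needed from (3).

For (8), compare $f_h$ with $f_V$. The labels and the values of $f_V$ and $\mathcal TV$ lie in $[0,H+1]$. So the squared loss of $f_V$ exceeds that of $\mathcal TV$ by at most $2(H+1)n\zeta\le4HT\zeta$. This adds $8HT\zeta$ to the right side of (8), and hence to the bound of Lemma 3.

For (9), apply Lemma 2 to $f_h-f_V\in\mathcal F-\mathcal F$. This gives
$$\|f_h-\mathcal TV\|_\infty\le\zeta+2\sqrt{L_1/n}\,\big(\|f_h-\mathcal TV\|_{\mathcal Z}+\zeta\sqrt n+3\big).$$
Since $n\zeta^2\le HT\zeta$, the final bound in (9) holds with $B=\beta+L_1H^2\bar\Lambda^2+HT\zeta$. The sum over epochs is unchanged. ∎
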